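# Universal Off-Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged data are often used to choose a policy for a criterion other than the expected return, such as a quantile or a risk measure. Existing optimal guarantees are tied to particular criteria. We give one method that optimizes *any* parameter of the return distribution in a Markov decision process with $S$ states, $A$ actions and horizon $T$. It competes with all history-dependent policies, needs no behavior probabilities, and certifies its own output. For every parameter that is Lipschitz in the Kolmogorov distance, its regret from $n$ episodes is $\tilde O(\sqrt{CSAT/n})$ against any policy with concentrability $C$. We prove that this is minimax optimal, up to logarithms, in all five quantities. The guarantee sharpens in the tails, giving the factor $\alpha^{-1/2}$ for CVaR at level $\alpha$. When the learner may explore, the leading term of the sample complexity matches the lower bound for the expected return alone.

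## 1 Introduction

In medicine or finance, a policy with a good average outcome may be unacceptable because of its rare failures. The right criterion may be a quantile, conditional value at risk (CVaR), a trade-off between mean and variance, or one of these under constraints on the others. Chandak et al. [1] showed how to *evaluate* a fixed policy for all such criteria at once. Their estimator, UnO, builds a confidence band for the cumulative distribution function (CDF) of the return from logged data. It requires behavior probabilities, and its variance can grow exponentially with the horizon. They left policy *improvement* as a future direction.

Improvement raises a new difficulty. A general criterion has no Bellman equation, and its optimal policies may need both randomization and memory. Learning the model well enough to evaluate all such policies costs an extra factor of $S$ in data.

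We therefore ask: *Can a single method optimize every parameter of the return distribution from logged data, with a high-confidence guarantee and an optimal amount of data?*

**Prior Work:** For the mean, the minimax rate under single-policy coverage is known [2]. Beyond the mean, there are offline guarantees for optimized certainty equivalents [3] and near-optimal online guarantees for CVaR [4]. Both families reduce to an expected utility with one free scalar. Online bounds for spectral risk measures imply sample sizes superlinear in $S$ [5]. For general Lipschitz parameters, importance-weighted CDF estimates have been used for evaluation [6] and for learning within a policy class of bounded complexity [7]. We know of no earlier minimax rate for optimizing general parameters in sequential problems. Appendix A credits the techniques we use.

**Contributions:** We propose a *universal off-policy improver* (UnI).

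**A.** For any parameter $\psi$, with no convexity, monotonicity or continuity assumed, UnI returns **(A.1)** a policy and a high-confidence lower bound on its performance. **(A.2)** This bound competes with every history-dependent policy, at a price set only by that policy's coverage (Theorem 3).

**B.** The price is optimal up to logarithms. **(B.1)** We prove a matching lower bound for logged data (Theorem 4). **(B.2)** With exploration, $\tilde O(SAT/\epsilon^2+S^2AT^2/\epsilon)$ episodes give regret $\epsilon$ for any 1-Lipschitz parameter (Theorem 5).

**Limitations:** **(1)** Unlike UnO, UnI needs a finite, fully observed state. **(2)** One step is an exhaustive search, so the results concern data rather than computation. **(3)** The constants are large, and we report no experiments. **(4)** Optimality is for dynamics that may vary with the time step.

**Notation:** Episodes start in a fixed state $s_1$; a random start costs one extra step. A *cell* is a triple $x=(t,s,a)$, and $X_t$ is the cell visited at step $t$. Given the past, the *outcome* of cell $x$, a reward and a next state, has an unknown law $P_x$. Rewards are nonnegative integers, and the return $G$ is at most an integer $M\ge1$. Our bounds depend on $M$ only through $\log M$, which lets Section 5 handle real rewards. Policies may be randomized and history-dependent. We write $F_\pi$ for the law of $G$ under $\pi$ and for its CDF, and $F[u]$ for the mean of $u$ under $F$. "Lipschitz" refers to the distance $\|F-F'\|_\infty$ between CDFs.

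**Assumption 1.** The data are $n$ independent episodes from policies $\beta_1,\dots,\beta_n$, which may be unknown.

Let $\mu(x)$ be the expected number of visits to $x$ in the data, and let $\omega=\sum_t1/\mu(X_t)$. For $\theta\in[1/n,\infty]$, the coverage of a policy $\pi$ is measured by
$$W_\pi(\theta)=\mathbb E_\pi\min\{\omega,\theta\},\qquad p_\pi(\theta)=\Pr\nolimits_\pi(\omega>\theta).$$
The policy has *concentrability* $C$ if it visits each $x$ with probability at most $C\mu(x)/n$. In that case $W_\pi(\infty)\le CSAT/n$ and $p_\pi(\infty)=0$. A finite $\theta$ allows $\pi$ to leave the support of the data. For a failure rate $\delta\in(0,1)$, put
$$L=\log(8MSAT/\delta),\qquad \ell=\lceil\log_2(2n)\rceil,\qquad\Lambda=\ell^2L .$$

## 2 Idea Summary

UnI searches over return distributions and only afterwards builds a policy.

The distributions that policies can achieve form a convex set, so this set is described by the optimal expected value of each loss function $u$ of the return. For one $u$, that value can be estimated by pessimistic dynamic programming. We need it for exponentially many $u$, and a union bound at each cell would spoil the rate.

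The key observation is that one loss cannot overfit many cells. At precision $2^{-j}$, a loss is described by about $2^j$ bits, and all cells share those bits. We therefore pay for the class of losses once in total.

This identifies achievable distributions, but a policy that achieves one in the estimated model may still fail in the true one. To obtain a reliable policy, we run a game in which an adversary chooses losses and the planner responds. Each response is tried for one episode on logged transitions that have not yet been used.

## 3 UnI: Universal Off-Policy Improver

**Splitting the data.** Assign each episode to a pilot set or a main set by a fair coin. If $x$ occurs $N'(x)$ times in the pilot set, let
$$m(x)=\big\lfloor (N'(x)-5L)_+/8\big\rfloor,\qquad b(x)=\min\{1,\kappa\Lambda/m(x)\},\qquad\kappa=10^4 .$$
The first $m(x)$ outcomes of $x$ in the main set define an empirical law $\hat P_x$. The next $m(x)$ outcomes form a *reserve*. If $m(x)=0$, set $b(x)=1$ and $\hat P_x=0$. If the data ever run short, UnI returns an arbitrary policy; we count this as a failure.

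**Tests and losses.** We allow an episode to be halted before any step. Its *result* $G^\circ$ is the symbol $\bot$ if it is halted, and $G$ otherwise. Its *penalty* $B$ is the sum of $b(X_t)$ over the executed steps.

The $2M$ *tests* are the functions $\mathbf 1\{z\le\nu\}$ and $\mathbf 1\{z>\nu\}$ for $\nu=0,\dots,M-1$. Every test $\tau$ is extended by $\tau(\bot)=1$. The set of *losses* is
$$\mathcal U=\Big\{\textstyle\sum_\tau c_\tau\tau:\ c_\tau\ge0,\ \sum_\tau c_\tau\le1\Big\}.$$

**The planner.** Let $z$ denote the reward accumulated so far. For $f:\{0,\dots,M,\bot\}\to[0,1]$ and $x=(t,s,a)$, define
$$
\begin{aligned}
V^f_{T+1}(s,z)&=f(z), & v^f_{x,z}(r,s')&=V^f_{t+1}(s',\min\{z+r,M\}),\\
Q^f(x,z)&=\hat P_xv^f_{x,z}+b(x), & V^f_t(s,z)&=\min\Big\{f(\bot),\ \min_aQ^f((t,s,a),z)\Big\}.
\end{aligned}\tag{1}
$$
Let $h(f)=V_1^f(s_1,0)$, and let $\pi_f$ be the policy that always minimizes $Q^f$. A *trial* of $\pi_f$ follows it, but halts before step $t$ if $V_t^f=f(\bot)$ or if the penalty so far is at least $6$. A trial therefore has $B\le7$.

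The planner is accurate for all losses at once. All proofs are in Appendix B.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta/2$, the following hold for all $u\in\mathcal U$.*

*(a) For every policy with any halting rule, $\ h(u)\le\mathbb E\big[u(G^\circ)+\tfrac12u(G^\circ)^2+3B\big]$.*

*(b) For a trial of $\pi_u$, $\ \mathbb E\big[u(G^\circ)-\tfrac14u(G^\circ)^2+\tfrac18B\big]\le h(u)$.*

*Both expectations are over a fresh episode in the true process.*

**Remark 1.** The penalty $b(x)$ contains no polynomial factor of $S$, $T$ or $M$. This is the source of the optimal rate.

## 4 High-Confidence Guarantees for UnI

For a distribution $F$ on $\{0,\dots,M,\bot\}$, define its *radius* $\varepsilon(F)\in(0,1]$ by
$$\varepsilon(F)^2=\max\Big\{\frac1n,\ \max_{u\in\mathcal U}\big(h(u)-F[u+u^2/2]\big)\Big\}.\tag{2}$$
The next procedure turns a target $F$ of small radius into a policy.

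**Replay.** Write $\varepsilon=\varepsilon(F)$. Add the zero function to the list of tests, and put
$$\lambda_\tau=\frac{\varepsilon}{\sqrt{F[\tau]+\varepsilon^2}},\qquad J=\lceil L/\varepsilon^2\rceil .$$
For $j=1,\dots,J$:

1. Choose probabilities $w_j(\tau)\propto\prod_{i<j}(1+g_i(\tau)/2)$ and the loss $u_j=\sum_\tau w_j(\tau)\lambda_\tau\tau$.
2. Simulate a trial of $\pi_{u_j}$, answering each visit to a cell with its next unused reserve outcome.
3. From the result $G_j^\circ$, compute $g_j(\tau)=(\lambda_\tau-\lambda_\tau^2/4)\,\tau(G_j^\circ)-\lambda_\tau F[\tau]$.

The output $\hat\pi$ draws $j$ uniformly at the start of an episode and follows $\pi_{u_j}$ to the end.

To state the guarantees, let $\mathcal N(F,p,r)$ be the set of distributions $F'$ on $\{0,\dots,M\}$ such that
$$\sqrt{F'[\tau]}\le\sqrt{F[\tau]+p}+r\quad\text{for every test }\tau.$$
This is a CDF band that limits how much mass can be added to either tail. Every $F'\in\mathcal N(F_\pi,p,r)$ satisfies $\|F'-F_\pi\|_\infty\le p+2r$.

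**Theorem 2.** *Under Assumption 1, let $F$ be chosen using only the pilot set and the laws $\hat P_x$. With probability at least $1-\delta$, the data do not run short and $F_{\hat\pi}\in\mathcal N(F,0,34\varepsilon(F))$.*

Now let $\psi$ be any function of the return distribution with values in $[-\infty,\infty)$, where $-\infty$ can encode a violated constraint. Among the finitely many $F$ whose masses are multiples of $1/n$, UnI selects one that maximizes the score
$$\inf\{\psi(F'):F'\in\mathcal N(F,0,34\varepsilon(F))\}.\tag{3}$$
It reports the maximal score $\psi_-$ and runs Replay on the selected $F$. The following is our main result.

**Theorem 3.** *There is a universal constant $c$ such that, under Assumption 1 and for any $\psi$, with probability at least $1-\delta$,*
$$\psi(F_{\hat\pi})\ \ge\ \psi_-\ \ge\ \inf\Big\{\psi(F'):F'\in\mathcal N\Big(F_\pi,\ p_\pi(\theta),\ c\sqrt{\Lambda W_\pi(\theta)}\Big)\Big\}$$
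*simultaneously for all policies $\pi$ and all $\theta\in[1/n,\infty]$.*

**Corollary 1.** *Let $\pi$ have concentrability $C$, and put $r=c\sqrt{\Lambda CSAT/n}$. On the event of Theorem 3:*

*(a) If $\psi$ is $K$-Lipschitz, then $\psi(F_\pi)-\psi(F_{\hat\pi})\le2Kr$.*

*(b) If $\psi$ is the lower-tail CVaR of $G/M$ at level $\alpha$, then $\psi(F_\pi)-\psi(F_{\hat\pi})\le3r/\sqrt\alpha$.*

*(c) If $\psi$ is the $\alpha$-quantile and $r<\sqrt\alpha$, then $\psi(F_{\hat\pi})$ is at least the $(\sqrt\alpha-r)^2$-quantile of $F_\pi$.*

Part (a) covers the variance, mean–variance objectives and risk measures with Lipschitz distortions [6]. It also covers minimizing the Kolmogorov distance to a desired distribution.

**Remark 2.** A deterministic Markov policy can reach at most $ST$ cells, so the factor $A$ disappears for it. For the mean, this recovers the minimax rate of [2] up to logarithms.

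**Remark 3.** Planning and Replay take time polynomial in $n,S,A,T,M$ and $L$, and (2) is a concave maximization. Only the selection in (3) is expensive. If $F$ is found by a heuristic search instead, Theorem 2 still makes its score a valid lower bound.

## 5 Optimality, Real Rewards, and Exploration

**Optimality:** The rate in Corollary 1(a) cannot be improved by more than logarithmic factors.

**Theorem 4.** *Let $k\ge1$ be an integer, and let $S\ge4k$, $A\ge2$, $T\ge4k+2$, $C\ge2$ and $M=2^{k+1}SAT$. There are a 2-Lipschitz $\psi$, a known behavior policy, and a family of processes, each having an optimal policy with concentrability $C$, such that every method has expected regret at least*
$$\frac1{46}\min\Big\{1,\sqrt{CSATk/n}\Big\}$$
*on some member of the family.*

The case $k=1$ gives the matching lower bound. It also shows that the factor $A$, which the mean avoids, is necessary for general parameters. Larger $k$ shows that a dependence on $\log M$ is necessary. With exponentially fine returns and $k$ of order $S$, the sample size must be quadratic in $S$.

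**Real Rewards:** Suppose the rewards, after any discounting, lie in $[0,1]$. Round them down to multiples of $1/n$ and rescale, so that $M=nT$. Before rescaling, this moves each return by at most $T/n$. The results then hold for the rounded return. The competing policies may still observe exact rewards, because the proofs use only the law of each outcome given the past. In particular, the regret is $\tilde O(\sqrt{CSAT/n})$ for every parameter of $G/T$ that is 1-Lipschitz in the 1-Wasserstein distance.

**Exploration:** A learner that chooses the behavior policies can cover all policies at once.

**Theorem 5.** *Let $\chi=2ST\log(8S^2ATn/\delta)$ and suppose $n\ge\chi$. Using $n$ episodes, and without knowing $\psi$, one can select $\beta_1,\dots,\beta_n$ so that, with probability at least $1-\delta$, every policy $\pi$ satisfies*
$$W_\pi(1/\chi)\le\frac{180\,\ell SAT}{n},\qquad p_\pi(1/\chi)\le\frac{180\,\chi\ell SAT}{n}.$$

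Run these policies for $n$ further episodes and apply UnI. By Theorem 3, $\tilde O(SAT/\epsilon^2+S^2AT^2/\epsilon)$ episodes give an $\epsilon$-optimal policy for any 1-Lipschitz $\psi$. The mean of $G/T$ already requires $\Omega(SAT/\epsilon^2)$ episodes [8]. The bound is therefore optimal up to logarithms when $\epsilon\le1/(ST)$.

## 6 Conclusion

In finite Markov decision processes, one method can optimize any parameter of the return distribution from logged data and certify the result. Over Lipschitz parameters, its data requirement is minimax optimal up to logarithms. It remains open to find the optimal rate for time-homogeneous dynamics, to remove the lower-order exploration term, and to make the constants practical.

## A Extended Discussion on Related Work

Bounding a parameter by its infimum over a CDF band follows UnO [1]. Adding the accumulated reward to the state is standard in risk-sensitive control [9]. Fixing sample counts from a separate part of the data follows [2].

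Lemma 2 below uses Dudley's chaining method. Taking a union bound over an error summed across cells is related to the analysis in [10]. Our quadratic potentials play the role of the usual total-variance argument.

Replay combines three known ideas. Reaching a target through a game against a planner is Blackwell approachability, used in reinforcement learning by [11]. The weight update is the Prod rule [12]. Simulating from queues of logged transitions follows [13]. The exploration bonus of order $1/N$ comes from [14], and the coverage it produces is of the kind studied in [15].

To our knowledge, the new steps are the uniform, variance-sensitive bound of Lemma 2 and the use of the planner's penalty to ensure that Replay never exhausts its data.

## B Proofs for Theoretical Results

We use two standard facts. First, let $\hat P$ be the empirical law of $m$ independent draws from $P$, and let $0\le g\le1$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
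$$|(\hat P-P)g|\le\sqrt{2\operatorname{Var}_P(g)\,y/m}+y/m.\tag{4}$$
Second, let $Y_i\in[0,1]$ be adapted, with conditional means $y_i$, and fix $\lambda\in(0,1]$. Each of the following holds with probability at least $1-e^{-a}$:
$$\sum Y_i\le2\sum y_i+a,\qquad\sum y_i\le(1+\lambda)\Big(\sum Y_i+a/\lambda\Big).\tag{5}$$
These follow from Markov's inequality, the conditional bound $\mathbb Ee^{sY_i}\le\exp((e^s-1)y_i)$ at $s=1$ and $s=-\lambda$, and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

We generate the main set as follows. Each cell has an infinite list of independent draws from $P_x$, and each visit reads the next entry. The lists are independent of one another and of the pilot set, hence of $m$. We analyze an ideal run of UnI that reads these lists directly. It agrees with the actual run if the main set contains $2m(x)$ outcomes of each $x$ and Replay uses at most $m(x)$ of them.

**Lemma 1.** *With probability at least $1-3\delta/8$, every $x$ occurs at least $2m(x)$ times in the main set, and $b(x)\le64\kappa\Lambda/\mu(x)$.*

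*Proof.* The pilot count $N'$ and the main count $N''$ of a cell are each sums of independent indicators with total mean $\mu/2$. By (5), except with probability $3SATe^{-L}\le3\delta/8$, all cells satisfy
$$\mu/4-L\le N'\le\mu+L,\qquad N''\ge\mu/4-L .$$
Hence $N''\ge(N'-5L)_+/4\ge2m$. If $\mu\ge128L$, then $m\ge\mu/32-2L\ge\mu/64$. Otherwise $b\le1\le128L/\mu$. ∎

### B.1 Proof of Theorem 1

**Lemma 2.** *With probability at least $1-e^{-L}$, for every $u\in\mathcal U$ there are numbers $e_x\ge0$ with $\sum_xe_x\le1/8$ such that, whenever $b(x)<1$, for all $z$ and $v=v^u_{x,z}$,*
$$|(\hat P_x-P_x)v|\le\tfrac18\operatorname{Var}_{P_x}(v)+e_xP_x(v^2)+\tfrac12b(x).\tag{6}$$

*Proof.* Condition on the pilot set. We round the losses, bound the total overfitting of each rounded loss, and then chain.

**Part 1 (Rounding).** On $\{0,\dots,M\}$, a loss $u$ is the sum of a nondecreasing part and a nonincreasing part, both with values in $[0,1]$. For $0\le j\le\ell$, round both parts, and the number $u(\bot)$, down to the grid
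$$\{0\}\cup\{2^{-i/2^j}:0\le i\le2^j\ell\}.$$
Call the resulting function $u_j$. The grids are nested, so $u_j$ increases with $j$. Also,
$$(1-2^{-j})u_\ell\le u_j\le u_\ell,\qquad0\le u-u_\ell\le1/n .$$

By induction in (1), the map $f\mapsto V^f$ is monotone, is 1-Lipschitz in the supremum norm, and satisfies $V^{af}\ge aV^f$ for $a\in[0,1]$. Thus $v_j=v^{u_j}_{x,z}$ increases with $j$, and
$$0\le v_\ell-v_j\le2^{-j}v,\qquad0\le v-v_\ell\le1/n.\tag{7}$$

A rounded monotone part is determined by its superlevel sets, each of which has at most $M+2$ possibilities. The rounded parts at level $j+1$ determine those at level $j$. Since $L\ge2$ and $e^L\ge M+2$, the number of possible pairs $(u_j,u_{j+1})$ is at most
$$(M+2)^{2(2^{j+1}\ell+1)}\,(2^{j+1}\ell+2)\le\exp(7\cdot2^j\ell L).$$

**Part 2 (A shared budget).** Fix $j<\ell$ and one such pair. For a cell with $m(x)\ge1$, let $\xi_{x,j}$ be the least $\xi\ge0$ such that (4) holds with $y=L+\xi$, for all $z$, for both $g=v_j$ and $g=2^j(v_{j+1}-v_j)$. These functions take values in $[0,1]$ by (7). For other cells put $\xi_{x,j}=0$.

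The functions $g$ depend only on samples from steps later than that of $x$. Given those samples, the $\xi_{x,j}$ at one step are independent, and
$$\Pr(\xi_{x,j}>a)\le4(M+1)e^{-L-a}\le e^{-a}/(SAT).$$
Hence the conditional mean of $e^{\xi_{x,j}/2}$ is at most $1+1/(SAT)$. Integrating out one step at a time gives $\mathbb E\exp(\frac12\sum_x\xi_{x,j})\le e$.

Apply Markov's inequality and a union bound over pairs and levels. Except with probability $\sum_je^{1-2\cdot2^j\ell L}\le e^{-L}$, all $u$ and $j$ satisfy
$$\sum_x\xi_{x,j}\le18\cdot2^j\ell L.\tag{8}$$
On this event, define for each $u$
$$\Gamma=576\,\ell L,\qquad\eta_x=\frac1\Gamma\sum_{j<\ell}4^{-j}\xi_{x,j},\qquad e_x=2\eta_x.$$
Then (8) gives $\sum_xe_x\le1/8$.

**Part 3 (Chaining).** Fix $u$, $z$ and a cell $x$ with $b(x)<1$, and drop the subscript $x$. Put
$$\sigma^2=\operatorname{Var}_P(v),\qquad q^2=P(v^2),\qquad\sigma_0^2=\Gamma/m.$$
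Note that $\sigma_0>1/n$, because $m\le n$. Let $k$ be the largest integer in $\{1,\dots,\ell-1\}$ with $2^{-k}q\ge\sigma+\sigma_0$, and let $k=0$ if there is none. In all cases $2^{-k}q\le2(\sigma+\sigma_0)$.

The standard deviation of $v_k$ is at most $2^{1-k}q$. For $k=0$ this follows from $0\le v_0\le v$. For $k\ge1$, (7) bounds it by $\sigma+1/n+2^{-k}q\le2^{1-k}q$. Likewise, $2^j(v_{j+1}-v_j)$ has standard deviation at most $q$.

Write $v=(v-v_\ell)+v_k+\sum_{j=k}^{\ell-1}(v_{j+1}-v_j)$. The definition of $\xi_j$ gives
$$|(\hat P-P)v|\le\frac1n+\frac{L+\xi_k}m+\sum_{j=k}^{\ell-1}2^{-j}\frac{L+\xi_j}m+3q\sum_{j=k}^{\ell-1}2^{-j}\sqrt{\frac{2(L+\xi_j)}m}.$$
Use $\sqrt{L+\xi_j}\le\sqrt L+\sqrt{\xi_j}$ and split the right side into four pieces.

- The terms without square roots, other than the separate term $\xi_k/m$, total at most $22\Lambda/m$ by (8).
- If $k=0$, then $\xi_k/m\le18\Lambda/m$. If $k\ge1$, then $1/m\le4^{-k}q^2/\Gamma$, so $\xi_k/m\le\eta q^2$.
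- The terms with $\sqrt L$ total at most $17(\sigma+\sigma_0)\sqrt{L/m}\le\sigma^2/8+986\Lambda/m$.
- By Cauchy–Schwarz, the terms with $\sqrt{\xi_j}$ total at most $3q\sqrt{2\ell\Gamma\eta/m}\le\eta q^2+2592\Lambda/m$.

The sum is at most $\sigma^2/8+2\eta q^2+3618\Lambda/m$. Since $b/2=5000\Lambda/m$, this proves (6). ∎

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 2, and fix $u$. Along a fresh episode, let $V_t\in[0,1]$ be the current value of $V^u_t$. Let $\mathbb E_t$ condition on the history through the choice of $X_t$. Write
$$\bar v=\mathbb E_tV_{t+1},\qquad q^2=\mathbb E_tV_{t+1}^2,\qquad\sigma^2=q^2-\bar v^2,$$
and abbreviate $b=b(X_t)$ and $e_t=e_{X_t}$. An episode visits each cell at most once, so $\sum_te_t\le1/8$ on every path.

**Part (a).** Let $\Phi_t(y)=y+a_ty^2$, where $a_1=1/4$ and $a_{t+1}=a_t+2e_t\le1/2$. On $[0,1]$, the slope of $\Phi_t$ lies in $[1,2]$.

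If $b<1$, then (1) and (6) give $V_t\le\bar v+\frac32b+\sigma^2/8+e_tq^2$. Therefore
$$\Phi_t(V_t)\le\Phi_t(\bar v)+\sigma^2/4+2e_tq^2+3b\le\mathbb E_t\Phi_{t+1}(V_{t+1})+3b,$$
because $\mathbb E_t\Phi_{t+1}(V_{t+1})=\Phi_t(\bar v)+a_t\sigma^2+2e_tq^2$. If $b=1$, the outer inequality holds because $0\le\Phi_t\le3/2$.

When the episode ends or halts, its value is at most $u(G^\circ)$. Sum over the executed steps and use $h(u)\le\Phi_1(V_1)$ to obtain (a).

**Part (b).** Now let $\Phi_t(y)=y-a_ty^2$, where $a_1=1/8$ and $a_{t+1}=a_t+e_t\le1/4$. The slope lies in $[1/2,1]$.

At an executed step of a trial, $V_t=Q^u(X_t,z)<1$, so $b<1$. By (6), $\bar v\le V_t-b/2+\sigma^2/8+e_tq^2$. The slope bounds then give
$$\Phi_t(\bar v)\le\Phi_t(V_t)-b/4+\sigma^2/8+e_tq^2.$$
Hence
$$\mathbb E_t\Phi_{t+1}(V_{t+1})=\Phi_t(\bar v)-a_t\sigma^2-e_tq^2\le\Phi_t(V_t)-b/4.$$

Let $\phi(y)=y-y^2/4$, and let $V_{\rm end}$ be the value when the trial ends or halts. Summing gives $\mathbb E[\phi(V_{\rm end})+B/4]\le h(u)$. We have $V_{\rm end}=u(G^\circ)$ unless $B\ge6$, and $0\le\phi\le3/4$. So $\phi(u(G^\circ))\le\phi(V_{\rm end})+B/8$, which proves (b). ∎

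### B.2 Proof of Theorem 2

Condition on the pilot set and the laws $\hat P_x$, and suppose the event of Lemma 2 holds. In the ideal run, each trial reads unused independent outcomes. Theorem 1(b) therefore applies to it, conditionally on the earlier trials. Let $B_j$ be its penalty.

**Part 1 (One inequality for all tests).** Put $\bar g_j=\sum_\tau w_j(\tau)g_j(\tau)$. Jensen's inequality and $\lambda_\tau^2F[\tau]\le\varepsilon^2$ give
$$\phi(u_j(G_j^\circ))\ge\sum_\tau w_j(\tau)\phi(\lambda_\tau)\tau(G_j^\circ),\qquad F[u_j^2]\le\varepsilon^2 .$$
Together with Theorem 1(b) and (2), these imply $\mathbb E[\bar g_j+B_j/8\mid\text{past}]\le\frac32\varepsilon^2$. Since $|\bar g_j|\le1$,
$$\mathbb E\big[(1+\bar g_j/2)(1+B_j/24)\mid\text{past}\big]\le\mathbb E\big[1+\bar g_j/2+B_j/16\mid\text{past}\big]\le e^{\varepsilon^2}.$$

By the definition of $w_j$, the product $\prod_j(1+\bar g_j/2)$ is the average of $\prod_j(1+g_j(\tau)/2)$ over the $2M+1$ tests. Markov's inequality shows that, with probability at least $1-e^{-L}$, every test satisfies
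$$\sum_j\log\Big(1+\frac{g_j(\tau)}2\Big)+\sum_j\log\Big(1+\frac{B_j}{24}\Big)\le J\varepsilon^2+L+\log(2M+1)\le3J\varepsilon^2 .$$

We have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Moreover, $B_j\le7$ and $g_j(\tau)^2\le\lambda_\tau^2\tau(G_j^\circ)+\varepsilon^2$. Let $\bar Y_\tau$ and $\bar B$ be the averages of $\tau(G_j^\circ)$ and $B_j$ over $j$. It follows that
$$\lambda_\tau(1-\tfrac34\lambda_\tau)\bar Y_\tau-\lambda_\tau F[\tau]+\bar B/17\le7\varepsilon^2.\tag{9}$$

**Part 2 (The reserve suffices).** The zero test in (9) gives $\sum_jB_j\le119J\varepsilon^2\le238L$. Trials use only cells with $b(x)<1$, and each use of such a cell adds $\kappa\Lambda/m(x)$ to this sum. Thus $x$ is used at most $m(x)$ times.

**Part 3 (The band).** Fix a nonzero test. Write $\lambda=\lambda_\tau$ and $\rho=\sqrt{F[\tau]+\varepsilon^2}$, so that $\varepsilon^2/\lambda=\varepsilon\rho$ and $\lambda F[\tau]\le\varepsilon\rho$. Since $(1-\frac34\lambda)^{-1}\le1+3\lambda$, (9) yields
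$$\bar Y_\tau\le(1+3\lambda)(F[\tau]+7\varepsilon\rho)\le F[\tau]+31\varepsilon\rho .$$

Halting can only increase a test, so the conditional mean of $\tau(G_j^\circ)$ is at least $F_{\pi_{u_j}}[\tau]$. Apply (5) with $a=2L$. Except with probability $2Me^{-2L}\le e^{-L}$, all tests satisfy
$$F_{\hat\pi}[\tau]\le(1+\lambda)(\bar Y_\tau+2\varepsilon\rho)\le F[\tau]+67\varepsilon\rho\le\big(\sqrt{F[\tau]}+34\varepsilon\big)^2 .$$
Including Lemmas 1 and 2, the total failure probability is at most $3\delta/8+3e^{-L}\le\delta$. Outside these failures, the ideal and actual runs agree. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Work on the event just constructed. Theorem 2 gives $\psi(F_{\hat\pi})\ge\psi_-$.

Fix $\pi$ and $\theta$ with $W=W_\pi(\theta)$ finite; otherwise the second inequality is trivial. Since $\mu\le n$, we have $W\ge1/n$. Halt $\pi$ before the first step that would bring $\sum_t1/\mu(X_t)$ above $\theta$, and let $F^\circ$ be the law of the result. Then $F^\circ[\tau]\le F_\pi[\tau]+p_\pi(\theta)$. Theorem 1(a) and Lemma 1 give
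$$h(u)\le F^\circ[u+u^2/2]+192\kappa\Lambda W\qquad\text{for all }u\in\mathcal U.$$

Order the results as $0<\dots<M<\bot$, and round the CDF of $F^\circ$ down to multiples of $1/n$. This produces a candidate $F$ for (3). In this order, a test has total variation at most $2$, and $u+u^2/2$ has total variation at most $4$. Summation by parts gives
$$F[\tau]\le F_\pi[\tau]+p_\pi(\theta)+2/n,\qquad\varepsilon(F)^2\le192\kappa\Lambda W+4/n .$$
Hence $\mathcal N(F,0,34\varepsilon(F))\subseteq\mathcal N(F_\pi,p_\pi(\theta),c\sqrt{\Lambda W})$ for a universal $c$. The claim follows because $\psi_-$ is at least the score of $F$. ∎

*Proof of Corollary 1.* Take $\theta=\infty$ and any $F'\in\mathcal N(F_\pi,0,r)$. Part (a) follows from $\|F'-F_\pi\|_\infty\le2r$.

For (b), use the identity $\mathrm{CVaR}_\alpha(F)=\max_\nu\{\nu-\alpha^{-1}\sum_{z<\nu}F(z)\}$. For $F_\pi$, the maximum is attained at its $\alpha$-quantile $\nu$. For $z<\nu$ we have $F_\pi(z)<\alpha$, so $F'(z)-F_\pi(z)\le2r\sqrt\alpha+r^2$. This proves (b) when $r\le\sqrt\alpha$, and otherwise the bound exceeds $1$.

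For (c), $F'(\nu)\ge\alpha$ implies $F_\pi(\nu)\ge(\sqrt\alpha-r)^2$. ∎

### B.4 Proof of Theorem 4

**Part 1 (Construction).** There are $S-2k$ *waiting* states and $2k$ *checking* states $(i,\sigma)\in\{1,\dots,k\}\times\{0,1\}$. Actions are numbered from $0$. A *gate* is a cell with a waiting state, a nonzero action, and a step in $\{k+2,\dots,T-k\}$. Number the gates $1,\dots,D$, where
$$D=(T-2k-1)(S-2k)(A-1)\ge SAT/8.$$
Each gate $g$ has an unknown word $w_g\in\{0,1\}^k$. Fix $\Delta\in(0,1/4]$. When an action encodes a bit, action $0$ means $0$ and any other action means $1$. Unless stated below, the reward is zero and the state is unchanged.

1. Step 1 draws a uniform gate $g$, pays $2^k(D-g)$, and moves to the waiting state of $g$. The reward reveals $g$.
2. In the next $k$ steps, the policy writes bits $y_1,\dots,y_k$. Bit $j$ pays $y_j2^{j-1}$.
3. Using a gate $g'$ pays $2^kg'$ and moves to $(i,\sigma)$. Here $i$ is uniform, and $\sigma=w_{g',i}$ with probability $\frac12+\Delta$.
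4. In the last $k$ steps, a policy in state $(i,\sigma)$ writes bits $y'_1,\dots,y'_k$, except that $y_i'$ is forced to equal $\sigma$. Bit $j$ pays $(1-y_j')2^{j-1}$.

Returns are at most $M$. Let $G^*=2^kD+2^k-1$, and let $\psi(F)$ be the mass of $F$ at $G^*$. This parameter is 2-Lipschitz.

If no gate is used, then $G<G^*$. Otherwise, reading words as binary numbers,
$$G-G^*=2^k(g'-g)+y-y'.$$
So $G=G^*$ exactly when $g'=g$ and $y'=y$, which requires $\sigma=y_i$. Given $g$ and $y$, the success probability is therefore at most
$$\tfrac12+\Delta-\frac{2\Delta}k\,\#\{i:y_i\ne w_{g,i}\}.\tag{10}$$
An optimal policy writes $w_g$, uses gate $g$, and writes $w_g$ again. Its value is $\frac12+\Delta$. We let it write with actions $0$ and $1$, and take action $0$ wherever the action is irrelevant.

**Part 2 (Coverage and information).** With probability $2/C$, the behavior policy acts in the same way, except that it writes independent uniform bits. Otherwise it always takes action $0$. It does not depend on the words, and the optimal policy has concentrability $C$.

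Flipping one bit $w_{g,i}$ changes the law of the data by a Kullback–Leibler divergence of
$$\frac{2n}{CDk}\,\mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big)\le\frac{32n\Delta^2}{CDk}.$$
Take $\Delta=\min\{1/4,\sqrt{CDk/(64n)}\}$. By Pinsker's inequality, the two laws are within total variation $1/2$.

Now draw all words uniformly. When told $g$, any learned policy writes $y_i\ne w_{g,i}$ with probability at least $1/4$. By (10), its expected regret is at least $\Delta/2$. With $D\ge SAT/8$, this gives the stated bound. ∎

### B.5 Proof of Theorem 5

Let $L'=\log(8S^2ATn/\delta)$, so that $\chi=2STL'$. Before episode $i$, let $N_i(x)$ be the count of $x$ and $\tilde P_x$ its empirical next-state law. Compute
$$U_{T+1}=0,\qquad\tilde Q(x)=\min\{1,\ 2\chi/N_i(x)+\tilde P_xU_{t+1}\},\qquad U_t(s)=\max_a\tilde Q(t,s,a),$$
with $\tilde Q(x)=1$ if $N_i(x)=0$. Let $\beta_i$ be the policy that maximizes $\tilde Q$, and run it for one episode.

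Apply (4) to each next-state indicator, for every cell and every count up to $n$. Use $\sqrt{2pL'/N}\le p/(2T)+TL'/N$ and sum over next states. With probability at least $1-\delta/4$, every $f$ with values in $[0,1]$ satisfies
$$|(\tilde P_x-P_x)f|\le\frac{P_xf}{2T}+\frac\chi{N_i(x)} .$$
Put $\rho_i(x)=\min\{1,\chi/N_i(x)\}$. Then
$$\min\Big\{1,\ \rho_i(x)+\big(1-\tfrac1{2T}\big)P_xU_{t+1}\Big\}\le\tilde Q(x)\le3\rho_i(x)+\big(1+\tfrac1{2T}\big)P_xU_{t+1}.$$
We have $(1-\frac1{2T})^T\ge\frac12$ and $(1+\frac1{2T})^T\le2$. Backward induction, with Jensen's inequality on the left, shows that every policy $\pi$ satisfies
$$\tfrac12\,\mathbb E_\pi\min\Big\{1,\sum_t\rho_i(X_t)\Big\}\le U_1(s_1)\le6\,\mathbb E_{\beta_i}\sum_t\rho_i(X_t).\tag{11}$$

Over the $n$ observed episodes, the realized values of $\rho_i(X_t)$ sum to at most
$$SAT\,\big(1+\chi(1+\log n)\big)\le2\chi\ell SAT.$$
Apply (5) to the episode sums divided by $T$. Except with probability $e^{-L'}$, their conditional means, before division, sum to at most $5\chi\ell SAT$. Since $\rho_{n+1}\le\rho_i$, summing (11) over $i$ gives
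$$\mathbb E_\pi\min\Big\{1,\sum_t\rho_{n+1}(X_t)\Big\}\le60\chi\ell SAT/n\qquad\text{for all }\pi .$$

Finally, let $\mu(x)=\sum_i\Pr_{\beta_i}(x\text{ is visited})$, which is the expected count when these policies are run again. By (5), except with probability $SATe^{-L'}$, all cells satisfy $N_{n+1}(x)\le2\mu(x)+\chi$. Considering the cases $\mu(x)\ge\chi$ and $\mu(x)<\chi$ gives $\min\{1,\chi/\mu(x)\}\le3\rho_{n+1}(x)$. Hence
$$\mathbb E_\pi\min\{1,\chi\omega\}\le180\chi\ell SAT/n .$$
The left side equals $\chi W_\pi(1/\chi)$ and is at least $p_\pi(1/\chi)$. The three failure probabilities sum to less than $\delta$. ∎
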